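# A short proof of the complexity bounds for nonlinear stepsize control algorithms on gradient dominated objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grapiglia, Yuan and Yuan [Optim. Methods Softw. 31 (2016), pp. 591–604] bounded the number of iterations that a Nonlinear Stepsize Control (NSC) algorithm needs to bring the optimality gap below $\epsilon$. Suppose that the model matrices are bounded, the two stepsize powers sum to one, and the stationarity measures are suitably tied to the gradient norm. Their bound is then $\mathcal O(\epsilon^{-1})$ for gradient dominated objectives of degree one, such as convex functions with bounded level sets. It is $\mathcal O(\log(\epsilon^{-1}))$ for degree two, which includes strongly convex functions. We obtain these bounds, and the general theorems behind them, from one non-negative potential that falls by a fixed amount at every iteration. The proof needs no global lower bound on the stepsize parameter, no count of unsuccessful iterations and no recurrence for the gap.

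**Keywords:** worst-case complexity; trust-region methods; regularization methods; potential function

**AMS Subject Classification:** 90C30; 65K05; 90C25

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable and has a lower bound $f_*$. For a method with iterates $x_k$, we ask how many iterations can pass before the gap $D_k=f(x_k)-f_*$, or the norm $\|\nabla f(x_k)\|$, is at most a given $\epsilon>0$.

For smooth convex and strongly convex objectives, steepest descent reduces the gap below $\epsilon$ in $\mathcal O(\epsilon^{-1})$ and $\mathcal O(\log(\epsilon^{-1}))$ iterations, respectively [11]. Cartis *et al.* [2] established the same orders for basic adaptive cubic regularization (ARC). Grapiglia *et al.* [9] extended them to the NSC framework of Toint [15], which contains both ARC and the classical trust-region method. Garmanjani [7] later obtained a bound of $\mathcal O(\epsilon^{-1})$ for the gradient norm of NSC methods on convex problems.

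The framework uses three non-negative stationarity measures, whose values at $x_k$ are written $\phi_k,\psi_k,\chi_k$.

**Algorithm 1** (NSC [15], in the form studied in [9])

**Step 0.** Fix $\alpha\in(0,1]$, $\beta\in[0,1]$, $\kappa_m,\kappa_\delta>0$, $\kappa_s\ge1$, $\kappa_c\in(0,1)$, $0<\gamma_1<\gamma_2<\gamma_3<1<\gamma_4$ and $0<\eta_1\le\eta_2<1$. Start from $k=1$, a point $x_1$, a matrix $H_1$ and $\delta_1>0$.

**Step 1.** Select a model $m_k$ and a step $s_k$ with

$$m_k(x_k)=f(x_k),\qquad f(x_k+s)-m_k(x_k+s)\le\kappa_m\|s\|^2\quad\text{for all }s, \tag{2}$$

$$\|s_k\|\le\kappa_s\delta_k^\alpha\chi_k^\beta\quad\text{if }\delta_k\le\kappa_\delta\chi_k, \tag{3}$$

$$P_k:=m_k(x_k)-m_k(x_k+s_k)\ge\kappa_c\psi_k\min\left\{\frac{\phi_k}{1+\|H_k\|},\ \delta_k^\alpha\chi_k^\beta\right\}. \tag{4}$$

**Step 2.** Let $\rho_k=(f(x_k)-f(x_k+s_k))/P_k$. Put $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$ (a successful iteration), and $x_{k+1}=x_k$ otherwise. Pick any

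$$\delta_{k+1}\in\begin{cases}[\gamma_1\delta_k,\gamma_2\delta_k],&\rho_k<\eta_1,\\ [\gamma_2\delta_k,\gamma_3\delta_k],&\eta_1\le\rho_k<\eta_2,\\ [\delta_k,\gamma_4\delta_k],&\rho_k\ge\eta_2.\end{cases} \tag{5}$$

**Step 3.** Select $H_{k+1}$, increase $k$ by one and return to Step 1.

Define

$$\mu_k=\min\{\chi_k^\alpha,\ \chi_k^{-\beta}\phi_k,\ \chi_k^{-\beta}\psi_k\}^{1/\alpha},$$

with $\mu_k=0$ if $\chi_k=0$. The following conditions keep the labels they have in [9].

- **A4** $\|H_k\|\le\kappa_H$ for all $k$.
- **H1** $D_k\le\kappa_d\,\mu_k^p$ for all $k$, where $\kappa_d>0$ and $p\in[1,2]$.
- **A7** $\alpha+\beta=1$.
- **A8** $\chi_k=\|\nabla f(x_k)\|$ and $\phi_k,\psi_k\ge\chi_k$ for all $k$.

Theorems 2.4 and 2.5 of [9] assume A4 and H1. They give $D_k\le\epsilon$ within $\mathcal O(\epsilon^{-1})$ iterations if $(\alpha+\beta)/p=1$, and within $\mathcal O(\log(\epsilon^{-1}))$ iterations if $(\alpha+\beta)/p=1/2$. Theorem 3.1 of [9] specializes them to gradient dominated objectives under A7–A8. These statements also carry further conditions on the measures (A1–A3 there), on $\epsilon$ and, for the logarithmic bound, on $\eta_1$. We shall not need those conditions.

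The usual proof of such results has four parts:

1. A small $\delta_k$ forces $\rho_k\ge\eta_2$.
2. By induction, $\delta_k$ obeys a lower bound throughout the run.
3. Along the successful iterations the gap satisfies a recurrence, which is solved.
4. The unsuccessful iterations are counted in terms of the successful ones, as in [3, Lemma 2.3.1].

In [9], part 1 is quoted from [8], and parts 2 and 3 are each carried out twice. Recent trust-region analyses under other smoothness assumptions also rely on a lower bound for the radius and on part 4; see [6, Lemmas 3.1 and 4.3] and [14, Lemma 6].

The most economical approach known to us, and the closest to ours, is that of Curtis and Scheinberg [5, Section 4]. They merge parts 3 and 4 by means of a potential that decreases at every iteration. For a line search with bounded stepsizes, they outline one potential for convex objectives and another for strongly convex ones. The latter combines the logarithms of the gap and of the stepsize. Part 2 remains a separate requirement in their Condition 4.1, as it does in [13, Section 7.1].

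In this paper we remove part 2 as well. From [5] we take the idea of a potential with a logarithmic stepsize term. We measure the gap by integrating the reciprocal of the guaranteed decrease, a device familiar from Łojasiewicz-type arguments [1] and from variable drift analysis [10]. Our contribution is to put the current stepsize parameter *inside* that integral. The potential then decreases however small or large $\delta_k$ is, so no information has to be carried from earlier iterations. Only part 1 remains, and we prove it in full.

Section 2 contains the proof of the general bounds. Section 3 applies them to gradient dominated objectives, and Section 4 concludes.

## 2. Complexity bounds: General case

Write $\log^+z=\max\{\log z,0\}$ and set

$$q=2(\alpha+\beta),\qquad \kappa=\frac{\kappa_c}{1+\kappa_H},\qquad \lambda=\frac{\log(\gamma_4/\gamma_3)}{\eta_2\kappa},$$

$$\theta=\min\left\{1,\ \kappa_\delta,\ \left(\frac{(1-\eta_2)\kappa}{\kappa_m\kappa_s^2}\right)^{1/\alpha}\right\},\qquad \tau=\gamma_1\theta<1.$$

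We begin with the standard estimates for a single iteration (compare [4, Chapter 6] and [8, Lemma 6]).

**Lemma 2.1.** *Suppose that A4 holds and $0<t\le\mu_k$. Then:*

(a) $P_k\ge\kappa\min\{\delta_k,t\}^q$;

(b) *if $\rho_k<\eta_2$, then $\delta_{k+1}\ge\tau t$.*

*Proof.* The hypothesis $t\le\mu_k$ says that $\chi_k\ge t$ and $\phi_k,\psi_k\ge t^\alpha\chi_k^\beta$. Hence (4) and A4 give

$$P_k\ge\kappa\,\chi_k^{2\beta}\,t^\alpha\min\{\delta_k,t\}^\alpha, \tag{6}$$

which implies (a). If $\delta_k\le\theta t$, then $\delta_k\le t$ and $\delta_k\le\kappa_\delta\chi_k$, so (2), (3) and (6) yield

$$1-\rho_k=\frac{f(x_k+s_k)-m_k(x_k+s_k)}{P_k}\le\frac{\kappa_m\kappa_s^2}{\kappa}\left(\frac{\delta_k}{t}\right)^\alpha\le1-\eta_2.$$

Thus $\rho_k<\eta_2$ requires $\delta_k>\theta t$, and then $\delta_{k+1}\ge\gamma_1\delta_k\ge\tau t$. ∎

The next theorem is the source of all the bounds in this paper.

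**Theorem 2.2.** *Suppose that A4 holds. Let $\ell\ge0$ and let $r:[\ell,\infty)\to(0,\infty)$ be non-decreasing. If $D_k\ge\ell$ and $\mu_k\ge r(D_k)$ for $k=1,\dots,N$, then*

$$(N-1)\log\frac1{\gamma_3}\ \le\ \frac{\lambda D_1}{\delta_1^q}+\frac{\lambda}{\tau^q}\int_\ell^{D_1}\frac{du}{r(u)^q}+\log^+\frac{\delta_1}{\tau r(\ell)}. \tag{7}$$

*Proof.* For $k\le N$, define $V_k=\lambda I_k+L_k\ge0$, where

$$I_k=\int_\ell^{D_k}\frac{du}{\min\{\delta_k,\tau r(u)\}^q},\qquad L_k=\log^+\frac{\delta_k}{\tau r(\ell)}.$$

We claim that

$$V_{k+1}\le V_k-\log(1/\gamma_3)\qquad\text{for }k<N. \tag{8}$$

Apply Lemma 2.1 with $t=r(D_k)$. Since $P_k>0$, we have $D_{k+1}\le D_k$.

*Case $\rho_k\ge\eta_2$.* Here $\delta_k\le\delta_{k+1}\le\gamma_4\delta_k$, so the integrand does not increase and $L_{k+1}\le L_k+\log\gamma_4$. The range of integration loses the interval $[D_{k+1},D_k]$, on which $\tau r(u)\le t$. By (a),

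$$I_k-I_{k+1}\ge\frac{D_k-D_{k+1}}{\min\{\delta_k,t\}^q}\ge\frac{\eta_2P_k}{\min\{\delta_k,t\}^q}\ge\eta_2\kappa.$$

Therefore $V_k-V_{k+1}\ge\lambda\eta_2\kappa-\log\gamma_4=\log(1/\gamma_3)$.

*Case $\rho_k<\eta_2$.* By (5) and (b),

$$\gamma_3\delta_k\ge\delta_{k+1}\ge\tau r(u)\qquad\text{for all }u\in[\ell,D_k].$$

So the integrand is unchanged, and $I_{k+1}\le I_k$. Taking $u=\ell$ shows that $L_k-L_{k+1}=\log(\delta_k/\delta_{k+1})\ge\log(1/\gamma_3)$.

This proves (8), and summing gives $(N-1)\log(1/\gamma_3)\le V_1$. Finally, $V_1$ is at most the right-hand side of (7), because $\min\{a,b\}^{-q}\le a^{-q}+b^{-q}$ for $a,b>0$. ∎

*Remark 1.* Up to constant factors, $I_k$ estimates the number of good steps still needed to reach the level $\ell$, and $L_k$ the number of contractions still available. A contraction cannot raise $I_k$, because it leaves $\delta_{k+1}$ in the range where the integrand does not depend on it. This observation replaces the inductions in Lemmas 2.2 and 2.3 of [9].

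Choosing a power function for $r$ gives Theorems 2.4 and 2.5 of [9] together.

**Theorem 2.3.** *Suppose that A4 and H1 hold. Then Algorithm 1 reaches $D_k\le\epsilon$ within $\mathcal O(\epsilon^{-1})$ iterations if $(\alpha+\beta)/p=1$, and within $\mathcal O(\log(\epsilon^{-1}))$ iterations if $(\alpha+\beta)/p=1/2$.*

*Proof.* Let $D_k>\epsilon$ for $k=1,\dots,N$. By H1, Theorem 2.2 applies with $\ell=\epsilon$ and $r(u)=(u/\kappa_d)^{1/p}$. In (7), the first term does not depend on $\epsilon$ and the last is $\mathcal O(\log(\epsilon^{-1}))$. In the two cases $q/p$ equals $2$ and $1$, so the integral is, respectively,

$$\kappa_d^2\int_\epsilon^{D_1}\frac{du}{u^2}\le\frac{\kappa_d^2}{\epsilon}\qquad\text{and}\qquad\kappa_d\int_\epsilon^{D_1}\frac{du}{u}=\kappa_d\log\frac{D_1}{\epsilon}.\qquad∎$$

*Remark 2.* The coefficient of the integral in (7) does not depend on $\delta_1$. A very small initial parameter therefore costs only an additive term independent of $\epsilon$. In the bounds of [9], it enlarges the coefficient of the leading term.

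## 3. Complexity bounds: Particular cases

We now assume A7–A8. Then $q=2$ and $\chi_k^{-\beta}\min\{\phi_k,\psi_k\}\ge\chi_k^\alpha$ whenever $\chi_k>0$, so

$$\mu_k=\|\nabla f(x_k)\|. \tag{9}$$

**Definition 1** (Nesterov and Polyak [12]). The function $f$ is *gradient dominated of degree $p$* on a set $\Omega$ if $f_*$ is its global minimum value and, for some $\kappa_g>0$,

$$f(x)-f_*\le\kappa_g\|\nabla f(x)\|^p\qquad\text{for all }x\in\Omega.$$

*Remark 3.* The iterates stay in $\Omega=\{x: f(x)\le f(x_1)\}$. If $f$ is convex and $\Omega$ has finite diameter $R$, then for $x\in\Omega$ and a minimizer $x^*$,

$$f(x)-f_*\le\nabla f(x)^{\mathrm T}(x-x^*)\le R\|\nabla f(x)\|.$$

So $f$ has degree $1$ on $\Omega$. If $f$ is strongly convex with modulus $\sigma$, minimizing its quadratic lower bound at $x$ gives $f(x)-f_*\le\|\nabla f(x)\|^2/(2\sigma)$. So $f$ has degree $2$.

The following statement contains Theorem 3.1 of [9].

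**Theorem 3.1.** *Suppose that A4, A7 and A8 hold, and that $f$ is gradient dominated of degree $p$ on a set containing the iterates. Then Algorithm 1 reaches $f(x_k)-f_*\le\epsilon$ within $\mathcal O(\epsilon^{-1})$ iterations if $p=1$, and within $\mathcal O(\log(\epsilon^{-1}))$ iterations if $p=2$.*

*Proof.* By (9), H1 holds with $\kappa_d=\kappa_g$. Since $(\alpha+\beta)/p=1/p$, Theorem 2.3 applies. ∎

Bounds for the gradient norm need only a different choice of $r$.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, Algorithm 1 reaches $\|\nabla f(x_k)\|\le\epsilon$ within $\mathcal O(\epsilon^{-1})$ iterations if $p=1$, and within $\mathcal O(\log(\epsilon^{-1}))$ iterations if $p=2$.*

*Proof.* Let $\|\nabla f(x_k)\|>\epsilon$ for $k=1,\dots,N$. By (9), Theorem 2.2 applies with $\ell=0$ and $r(u)=\max\{\epsilon,(u/\kappa_g)^{1/p}\}$. Splitting the integral at $u=\kappa_g\epsilon^p$ gives

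$$\int_0^{D_1}\frac{du}{r(u)^2}\le\begin{cases}2\kappa_g/\epsilon,&p=1,\\ \kappa_g+\kappa_g\log^+\big(D_1/(\kappa_g\epsilon^2)\big),&p=2.\end{cases}$$

The other terms in (7) are $\mathcal O(\log(\epsilon^{-1}))$. ∎

Theorem 3.2 implies Theorem 3.3 of [9], which states $\mathcal O(\epsilon^{-2})$ for $p=1$ and the logarithmic bound for $p=2$. The sharper order $\mathcal O(\epsilon^{-1})$ for convex problems is due to Garmanjani [7].

Without gradient domination, we can still take $\ell=0$ and $r\equiv\epsilon$. The integral in (7) is then $D_1/\epsilon^2$, which recovers the non-convex bound of [8] under A4, A7 and A8. Table 1 collects the choices.

**Table 1.** Consequences of Theorem 2.2 under A4, A7 and A8.

| Objective | Target | $\ell$ | $r(u)$ | Iterations |
|---|---|---|---|---|
| degree 1 | gap | $\epsilon$ | $u/\kappa_g$ | $\mathcal O(\epsilon^{-1})$ |
| degree 2 | gap | $\epsilon$ | $\sqrt{u/\kappa_g}$ | $\mathcal O(\log(\epsilon^{-1}))$ |
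| degree 1 | gradient norm | $0$ | $\max\{\epsilon,u/\kappa_g\}$ | $\mathcal O(\epsilon^{-1})$ |
| degree 2 | gradient norm | $0$ | $\max\{\epsilon,\sqrt{u/\kappa_g}\}$ | $\mathcal O(\log(\epsilon^{-1}))$ |
| bounded below | gradient norm | $0$ | $\epsilon$ | $\mathcal O(\epsilon^{-2})$ |

Conditions A7–A8 cover the classical trust-region method ($\alpha=1$, $\beta=0$) and basic ARC ($\alpha=\beta=1/2$). The assumptions under which these and other methods are instances of Algorithm 1 are given in [15] and [9, Section 3].

## 4. Conclusion

We have derived the complexity theorems of Grapiglia, Yuan and Yuan [9] from the single inequality (8), under a subset of their hypotheses. The argument examines one iteration at a time and distinguishes only whether the stepsize parameter contracts. The class of objectives and the stopping criterion enter only through the level $\ell$ and the function $r$. Section 2 never uses the gradient of $f$, so it also applies to non-smooth problems whenever (2)–(4), A4 and H1 can be verified for suitable stationarity measures.
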